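# A Sharp Width Threshold for Symmetry Transfer in Full-Vocabulary Layer-Peeled Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The layer-peeled model predicts that a symmetry of the next-token distributions reappears in the learned embeddings. This has been proved for a small family of tokens trained in isolation, with at least as many dimensions as tokens. In a language model, however, the family shares $d$ dimensions and one softmax with a vocabulary of size $m\gg d$. We determine the width at which the prediction survives. For fixed weight decay and bounded token counts, the critical width is of order $\log^2m/\log\log m$. Above this order, every local minimizer gives a family with soft symmetric targets an asymptotically symmetric geometry, whatever the rest of the language is. The result covers every transitive group action and tolerates approximate symmetry. It also identifies the geometry through a convex program on the family alone. Below this order, we construct exactly symmetric targets for which every global minimizer flattens the predicted regular tetrahedron into a plane. Finally, we show that softness is essential: for one-hot targets, symmetry transfer can fail at any polylogarithmic width.

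## 1 Introduction

Large language models (LLMs) arrange related tokens in regular patterns, such as a circle for the days of the week (Engels et al., 2025). Du, He and Su (2026) traced such patterns to the training objective. They studied the layer-peeled model, whose variables are the output projection $W\in\mathbb R^{m\times d}$ and the context embeddings $H\in\mathbb R^{d\times n}$. They proved that cyclic targets give circulant Gram matrices and that exchangeable targets give a simplex equiangular tight frame (ETF). They also observed both patterns, approximately, in open-source LLMs.

Their theorems and their experiments concern different regimes. The theorems take the seven weekdays to be the entire vocabulary and require $d\ge m$, which makes the problem convex in the logits. In the experiments, the weekdays are seven rows of a matrix with far more rows than columns. The problem is then nonconvex, and the remaining tokens compete with the weekdays for every direction. Du, He and Su list the case $d<m$, the full vocabulary, and approximate symmetry as open problems.

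We treat the three together, for the weight-decay form of their model:

$$
\min_{W,H}\ \mathcal F(W,H)=\sum_{j=1}^n\mathcal L\big(\sigma(Wh_j),Y_j\big)+\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big).\tag{1}
$$

Here $\sigma$ is the softmax over all $m$ tokens, $\mathcal L$ is the cross-entropy, and $Y_j$ is the target distribution of context $j$. A group permutes a small family of tokens and any number of contexts. We impose no rank, gap or randomness condition on $Y$. Holding the weight decay and the bound on token counts fixed, we obtain three findings.

**Symmetry Transfer: Width $d\gg\log^2m/\log\log m$ suffices.** Suppose that the targets are nearly invariant and are soft within the family. At every local minimizer, the centered Gram matrices of the family and of its contexts are nearly invariant. They are determined by a convex program in which the remaining vocabulary appears only through one scalar per orbit of contexts (Theorem 1).

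**Symmetry Breaking I: No smaller order of width suffices.** If $d=o(\log^2m/\log\log m)$, there is a language with four exactly exchangeable soft tokens in which every global minimizer places those tokens asymptotically in a plane (Theorem 2). In particular, the width $O(\log m)$ suggested by the Johnson–Lindenstrauss lemma is too small.

**Symmetry Breaking II: One-hot targets need more than polylogarithmic width.** If the four tokens have one-hot targets, the same failure can occur at every width $d\le(\log m)^{O(1)}$ (Theorem 3).

The positive result cannot be proved by showing that minimizers are exactly invariant. For example, let $Y$ consist of $m/7$ diagonal copies of a weekday target, each with its own cyclic group. An invariant logit matrix that separates the tokens within every copy has rank at least $m/7$. Theorem 1 nevertheless applies to all copies simultaneously at polylogarithmic width.

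The threshold is a product of two factors. A context embedding has squared norm $O(\log m)$, and the model's total predicted count of a token is $O(\log m/\log\log m)$. Their product divided by $d$ bounds the interference in an average direction. For the lower bound, we build a background language that realizes this interference in all but two directions.

### 1.1 Related Work

Neural collapse was identified by Papyan, Han and Donoho (2020) and analyzed through the layer-peeled model by Fang et al. (2021). Zhao et al. (2024) studied its next-token analogue. With more classes than dimensions, Jiang et al. (2024) and Alcala et al. (2026) describe optimal codes for one-hot labels and unit-norm vectors. Tan, Gai and Zhang (2026) analyze planar circles for modular addition.

The closest work is Du, He and Su (2026), from which we take the model, the question, and the idea of averaging logits over the group. For $d<m$ the average need not be feasible, so we use it only for comparison. Karkada et al. (2026) derive Fourier geometry in a spectral word embedding model. Their exact formulas assume that $d$ is at least the rank of the co-occurrence matrix. At smaller widths they use the spectral gaps that arise when many words share a latent variable. Chlon and Chlon (2026) prove for squared loss that a rank budget breaks symmetry when it cuts an irreducible block, and they study peaked softmax models empirically.

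Our use of second-order conditions has two sources. Zhu et al. (2021) test the Hessian with a rank-one perturbation in an unused direction, which exists when $d>m$. Mei et al. (2017) average over directions to obtain $O(1/d)$ guarantees for low-rank factorizations of MaxCut relaxations. Step 2 below combines these ideas. A guarantee on the total loss would say little about a prescribed set of seven tokens, and the subsequent steps provide that localization.

### 1.2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, while $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. The $j$-th column of a matrix $X$ is $X_j$. The rows of $W$ are $w_i$ and the columns of $H$ are $h_j$. We assume $m\ge16$ and write $\ell=\log m$. Set

$$Z=WH,\qquad P_j=\sigma(Z_j),\qquad R=Y-P.$$

A stationary point of (1) satisfies

$$\lambda W=RH^\top,\qquad \lambda H=W^\top R.\tag{2}$$

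It is *second-order stationary* if the Hessian is also positive semidefinite. Every local minimizer has this property.

**Token families.** A finite group $\mathcal G$ permutes the tokens and the contexts. It is transitive on a set $S$ of $k\ge2$ tokens and fixes all other tokens. Its action on contexts is arbitrary. It acts on a matrix by permuting all token and context indices, and a bar denotes the average over $\mathcal G$.

Let $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$, and let a subscript $S$ select the rows in $S$. The geometry of the family is described by

$$U=\Pi W_S,\qquad V=H-\bar H.$$

Thus each vector is centered within its orbit. For a nonzero Gram matrix $G$, put

$$\delta(G)=\|G-\bar G\|/\|G\|.$$

On centered $k\times k$ Gram matrices, this equals the diagnostic $\delta_{\rm circ}$ of Du, He and Su for cyclic shifts, and their $\delta_{\rm ETF}$ for 2-transitive actions.

## 2 Symmetry Transfer: Widths Above the Threshold

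Let $y_j=\sum_{a\in S}\bar Y_{aj}$ be the symmetrized target mass of the family in context $j$, and let $T=\Pi\bar Y_S$.

**Assumption 1 (Soft Targets).** There is $\gamma\in[0,1)$ such that, for every context $j$ and every $x\in\mathbb R^k$,

$$\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\langle g\circ T_j,x\rangle^2\le\frac{\gamma^2y_j^2}{k}\|x\|^2 .$$

By Jensen's inequality, this always holds with $\gamma=1$. It holds with $\gamma=1-c$ if $\bar Y_{aj}\ge cy_j/k$ for all $a\in S$ and all $j$. Zero entries are also allowed. For cyclic shifts, $\gamma$ is the largest modulus of a nontrivial Fourier coefficient of a target conditioned on $S$. The weekday target $(0,0.5,0.3,0.2,0,0,0)$ of Du, He and Su has $\gamma<0.78$.

We measure token counts by numbers $K\ge1$ and $K_0$ satisfying

$$\max_i\sum_jY_{ij}\le K\lambda^2,\qquad \frac1k\sum_jy_j\le K_0\lambda^2 .$$

We measure the asymmetry $E=Y-\bar Y$ by

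$$\eta=\frac1{\lambda^2}\sum_{a\in S}\sum_j|E_{aj}|+\frac1\lambda\Big(\sum_j\|E_j\|_1^2\Big)^{1/2}.$$

For $x\in\mathbb R^k$, let $\psi(x)=\log\big(\frac1k\sum_ae^{x_a}\big)$. Given weights $\theta_j>0$, define the *local program*

$$
\min_{X\in\mathbb R^{k\times n},\ \mathbf 1^\top X=0}\ f(X)+\lambda\|X\|_*,\qquad f(X)=\sum_j\theta_j\psi(X_j)-\langle T,X\rangle .\tag{3}
$$

When $\theta_j=y_j=1$, this is the logit form of (1) for the family trained in isolation with $d\ge k$.

**Theorem 1 (Symmetry Transfer in the Full Vocabulary).** *Under Assumption 1, there are $\varepsilon_0,C>0$, depending only on $k,\gamma,K_0$, with the following property. Suppose that*

$$\varepsilon:=\frac{2K^2\log^2m}{d\,\log\log m}+K\eta\sqrt{2\log m}\ \le\ \varepsilon_0 .$$

*Let $(W,H)$ be any second-order stationary point of (1), and set $\theta_j=\sum_{a\in S}\bar P_{aj}$. Then (3) has a unique minimizer $X^*$. It is $\mathcal G$-invariant, it satisfies $\|X^*\|\ge\|T\|_{\rm op}-\lambda$, and*

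$$
\big\|UU^\top-(X^*X^{*\top})^{1/2}\big\|+\big\|UV-X^*\big\|+\big\|V^\top V-(X^{*\top}X^*)^{1/2}\big\|\le C\lambda\sqrt\varepsilon .
$$

*In particular, if $\|T\|_{\rm op}\ge(1+\beta)\lambda$ with $\beta>C\sqrt\varepsilon$, then $\delta(UU^\top)$ and $\delta(V^\top V)$ are at most $C\sqrt\varepsilon/\beta$.*

The matrix $(X^*X^{*\top})^{1/2}$ is circulant for cyclic shifts. For 2-transitive actions it is a multiple of $\Pi$, the Gram matrix of a simplex ETF. The theorem also covers product and wreath actions. The weights $\theta_j$ may depend on the stationary point, but the symmetry does not. The constants do not depend on how many contexts the group moves.

**Proof of Theorem 1.** Steps 1 and 2 bound the residual $R$ for arbitrary targets. Steps 3 and 4 show that $U$ and $V$ are bounded independently of the vocabulary. Step 5 compares the predictions with those of (3), and Step 6 passes from predictions to Gram matrices. The value of $C$ may change from line to line. Write $\varepsilon=\varepsilon_1+\varepsilon_2$ for the two displayed terms, and assume $\varepsilon\le(1-\gamma)/4$.

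**Step 1 (Norms and predicted counts).** We claim that every stationary point satisfies

$$
\|h_j\|^2\le\frac\ell\lambda,\qquad \|w_i\|^2\le2K^2\lambda\ell,\qquad \sum_jP_{ij}\le\frac{K^2\lambda^2\ell}{\log\ell}.\tag{4}
$$

By (2) and $\mathbf 1^\top R=0$,

$$\lambda\|h_j\|^2=\langle R_j,Z_j\rangle=\langle Y_j-P_j,\log P_j\rangle\le-\langle P_j,\log P_j\rangle\le\ell .$$

Equation (2) also gives $\mathbf 1^\top W=0$. Hence $\sum_ie^{Z_{ij}}\ge m$, and so $Z_{ij}\ge\log(mP_{ij})$.

Put $N=K\lambda^2$ and $t=\sum_jP_{ij}/N$. Since $n\le mN$, Jensen's inequality gives $\sum_jP_{ij}Z_{ij}\ge Nt\log t$. Using (2) again,

$$
\lambda\|w_i\|^2+Nt\log t\le\sum_jY_{ij}Z_{ij}\le N\|w_i\|\sqrt{\ell/\lambda}\le\frac\lambda2\|w_i\|^2+\frac{NK\ell}2 .
$$

The second bound in (4) follows from $t\log t\ge-1/e$. We also get $t\log t\le K\ell/2$. If $t\ge\sqrt\ell$, this implies $t\le K\ell/\log\ell$. Otherwise the same conclusion follows from $\sqrt\ell\le\ell/\log\ell$. This proves (4).

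**Step 2 (An operator norm bound on the residual).** Take unit vectors $u\in\mathbb R^m$, $v\in\mathbb R^n$ and $\xi\in\mathbb R^d$. The second derivative of $\mathcal F$ in the direction $(u\xi^\top,\xi v^\top)$ is

$$
2\lambda-2u^\top Rv+\sum_j\operatorname{Var}_{i\sim P_j}\big(u_i\langle\xi,h_j\rangle+v_j\langle\xi,w_i\rangle\big)\ge0 .
$$

Average over $\xi$ in an orthonormal basis. By (4) and $2\log\ell\le\ell$,

$$u^\top Rv\le\lambda+\frac1d\sum_{i,j}P_{ij}\big(u_i^2\|h_j\|^2+v_j^2\|w_i\|^2\big)\le(1+\varepsilon_1)\lambda .$$

Consequently,

$$\|\bar R\|_{\rm op}\le\|R\|_{\rm op}\le(1+\varepsilon_1)\lambda.\tag{5}$$

**Step 3 (A local symmetrization identity).** For an $m\times n$ matrix $A$, define the quadratic form

$$Q_A(W',H')=\frac\lambda2\big(\|W'\|^2+\|H'\|^2\big)-\langle A,W'H'\rangle .$$

Where needed, pad $U$ with zero rows, so that $U=W-\bar W$. Put

$$\Delta^2=\|U\|^2+\|V\|^2,\qquad D=\langle P-\bar P,Z\rangle.$$

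By (2), the pair $(W,H)$ lies in the kernel of $Q_R$. Since $\bar W\bar H$ is invariant,

$$Q_{\bar R}(\bar W,\bar H)=Q_R(\bar W,\bar H)=Q_R(U,V).$$

The group averages of $U\bar H$ and $\bar WV$ vanish, so $Q_{\bar R}(W,H)=Q_{\bar R}(\bar W,\bar H)+Q_{\bar R}(U,V)$. Also $Q_{\bar R}(W,H)=\langle R-\bar R,Z\rangle=\langle E,Z\rangle-D$. Combining these facts gives

$$D+Q_R(U,V)+Q_{\bar R}(U,V)=\langle E,Z\rangle.$$

By (5), $Q_R(U,V)\ge-\varepsilon_1\lambda\Delta^2/2$. Since $\langle E,\bar W\bar H\rangle=0$, the bounds (4) give

$$|\langle E,Z\rangle|=|\langle E,UH+\bar WV\rangle|\le\varepsilon_2\lambda^{3/2}\Delta .$$

Therefore

$$D+Q_{\bar R}(U,V)\le\frac{\varepsilon\lambda}2(\Delta^2+\lambda).\tag{6}$$

The right side involves only the vectors that the group moves.

Let $p_j\in\mathbb R^k$ be $\bar P_j$ conditioned on $S$, and set $X=\overline{UH}=\overline{UV}$. We claim that

$$
D\ge\sum_j\theta_j\,{\rm KL}\big(p_j\,\|\,\sigma(Uh_j)\big)\ge\sum_j\theta_j\,{\rm KL}\big(p_j\,\|\,\sigma(X_j)\big).\tag{7}
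$$

Indeed, $D=\langle P-\bar P,\log P\rangle$ is the average over $g$ of $\sum_j{\rm KL}((g\circ P)_j\|P_j)$. By convexity it is at least $\sum_j{\rm KL}(\bar P_j\|P_j)$. The chain rule for relative entropy now gives the first inequality. The second is Jensen's inequality for the convex invariant function $X'\mapsto\sum_j\theta_j{\rm KL}(p_j\|\sigma(X'_j))$.

**Step 4 (Softness bounds the size of the family).** The vectors $y$ and $\theta$ are constant on context orbits. By (5),

$$\|y-\theta\|=\|\bar R_S^\top\mathbf 1\|\le\sqrt k\,(1+\varepsilon)\lambda.\tag{8}$$

For any $c\in\mathbb R^n$ that is constant on orbits, Assumption 1 and the invariance of $T$ give

$$\|T\operatorname{diag}(c)\|_{\rm op}^2\le\frac{\gamma^2}k\sum_jc_j^2y_j^2.\tag{9}$$

Take $c_j=(1-\theta_j/y_j)_+$, with $c_j=0$ if $y_j=0$. For zero-sum $x$, we have $\psi(x)\ge0$ and $y_j\psi(x)\ge\langle T_j,x\rangle-y_j\log k$. Since $\theta_j\ge(1-c_j)y_j$,

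$$\theta_j\psi(x)-\langle T_j,x\rangle\ge-c_j\langle T_j,x\rangle-y_j\log k .$$

By (8) and (9), every $X'$ with zero column sums thus satisfies

$$f(X')\ge-\gamma(1+\varepsilon)\lambda\|X'\|_*-K_0\lambda^2k\log k.\tag{10}$$

The objective in (3) is therefore coercive. It is also strictly convex and invariant, so it has a unique minimizer $X^*$, which is invariant. Comparison with the zero matrix gives $\|X^*\|_*\le C\lambda$.

Next, ${\rm KL}(p\|\sigma(x))\ge\psi(x)-\langle p,x\rangle$, and

$$Q_{\bar R}(U,V)=\frac\lambda2\Delta^2-\langle T,X\rangle+\sum_j\theta_j\langle p_j,X_j\rangle .$$

By (7), the left side of (6) is at least $\lambda\Delta^2/2+f(X)$. Apply (10), using $\|X\|_*\le\Delta^2/2$ and $1-\varepsilon-\gamma(1+\varepsilon)\ge(1-\gamma)/2$. This gives $\Delta^2\le C\lambda$. Finally, $D\ge0$ and $Q_{\bar R}(U,V)\ge-\varepsilon\lambda\Delta^2/2$, so (6) yields

$$\Delta^2\le C\lambda,\qquad D\le C\varepsilon\lambda^2,\qquad Q_{\bar R}(U,V)\le C\varepsilon\lambda^2.\tag{11}$$

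**Step 5 (Comparison with the local program).** Put $q_j=\sigma(X_j^*)$, and define invariant matrices $M,\widetilde M$ by

$$\lambda M_j=T_j-\theta_j\Pi q_j,\qquad\lambda\widetilde M_j=T_j-\theta_j\Pi p_j .$$

Optimality of $X^*$ means that $\|M\|_{\rm op}\le1$ and $\langle M,X^*\rangle=\|X^*\|_*$. Hence $M$ and $M^\top$ map each singular vector in a compact SVD of $X^*$ to its partner. With $\Gamma=(X^*X^{*\top})^{1/2}$, it follows that

$$\Gamma M=X^*,\qquad\Gamma MM^\top=\Gamma,\qquad M^\top\Gamma M=(X^{*\top}X^*)^{1/2}.\tag{12}$$

Lemma 2 gives $\|\Pi q_j\|=\|q_j-\sigma(0)\|\le\|X_j^*\|$. This proves the assertion $\|T\|_{\rm op}\le\lambda+\|X^*\|$.

Since $\lambda\widetilde M=\Pi\bar R_S$, the bounds (5) and (11) give

$$
\|\widetilde M\|_{\rm op}\le1+\varepsilon,\qquad\langle\widetilde M,UV\rangle=\langle\widetilde M,X\rangle\ge\frac{\Delta^2}2-C\varepsilon\lambda\ge\|X\|_*-C\varepsilon\lambda.\tag{13}
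$$

Expanding the inner product and using the duality of the nuclear and operator norms, we obtain

$$\sum_j\theta_j\langle p_j-q_j,X_j-X_j^*\rangle=\lambda\langle M-\widetilde M,X-X^*\rangle\le C\varepsilon\lambda^2 .$$

The $j$-th inner product on the left equals

$${\rm KL}(p_j\|q_j)-{\rm KL}(p_j\|\sigma(X_j))+{\rm KL}(q_j\|\sigma(X_j)).$$

Thus (7) and (11) imply $\sum_j\theta_j{\rm KL}(p_j\|q_j)\le C\varepsilon\lambda^2$. By Pinsker's inequality, (7) and $\theta_j\le1$,

$$\|M-\widetilde M\|^2\le C\varepsilon,\qquad\sum_j\theta_j\|\sigma(Uh_j)-q_j\|^2\le C\varepsilon\lambda^2.\tag{14}$$

Expanding squares and using (13) shows that $\|V-U^\top\widetilde M\|^2$ and $\|U-\widetilde MV^\top\|^2$ are at most $C\varepsilon\lambda$. By (14), we may replace $\widetilde M$ with $M$:

$$\|V-U^\top M\|^2+\|U-MV^\top\|^2\le C\varepsilon\lambda.\tag{15}$$

**Step 6 (From predictions to Gram matrices).** Let $\Xi=UU^\top-\Gamma$. By (12) and (15),

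$$\|\Xi-\Xi MM^\top\|=\|U(U-MM^\top U)^\top\|\le C\lambda\sqrt\varepsilon.\tag{16}$$

It remains to control $\Xi M$. Put $b_j=U\bar H_j$, which is constant on each orbit. Again by (12) and (15),

$$Uh_j=X_j^*+b_j+\Xi M_j+r_j,\qquad\sum_j\|r_j\|^2\le C\varepsilon\lambda^2 .$$

Since $\|M_j\|\le2/\lambda$, both $X_j^*=\Gamma M_j$ and $\Xi M_j$ have norm at most $C$. Set $t_j=\min\{\|b_j+\Xi M_j\|,1\}$. Lemma 2 and (14) give $\sum_j\theta_jt_j^2\le C\varepsilon\lambda^2$.

For $j,j'$ in the same orbit $O$, we have $\|\Xi(M_j-M_{j'})\|\le C(t_j+t_{j'})$. The vector $\sum_{j\in O}M_j$ is invariant and has zero sum, so it vanishes by transitivity. Hence

$$\sum_{j\in O}\|\Xi M_j\|^2=\frac1{2|O|}\sum_{j,j'\in O}\|\Xi(M_j-M_{j'})\|^2\le C\sum_{j\in O}t_j^2 .$$

Summing over orbits yields

$$\sum_j\theta_j\|\Xi M_j\|^2\le C\varepsilon\lambda^2.\tag{17}$$

This bound is weak on contexts where the model gives the family little probability. To handle them, let $J=\{j:\theta_j<\theta_0\}$ for a constant $\theta_0>0$. On $J$ we have $y_j\le|y_j-\theta_j|+\min\{y_j,\theta_0\}$. Moreover, $\sum_j\min\{y_j,\theta_0\}^2\le\theta_0kK_0\lambda^2$. By (8), (9) and $\|\Pi q_j\|\le\|X_j^*\|$, the submatrix $M_J$ of columns in $J$ satisfies

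$$\|M_J\|_{\rm op}\le\gamma\big(1+\varepsilon+\sqrt{\theta_0K_0}\big)+C\theta_0 .$$

Choose $\theta_0$, depending only on $k,\gamma,K_0$, so that this is at most $\gamma'=(1+\gamma)/2$. Using (17) outside $J$ gives $\|\Xi M\|\le\gamma'\|\Xi\|+C\lambda\sqrt\varepsilon$. Together with (16), this yields $(1-\gamma')\|\Xi\|\le C\lambda\sqrt\varepsilon$.

The bounds for $UV$ and $V^\top V$ now follow from (12) and (15). For the last assertion, note that $\delta(G)\le\|G-G'\|/\|G'\|$ for every nonzero invariant $G'$. Both square roots in the theorem are invariant and have norm $\|X^*\|\ge\beta\lambda$. ∎

**Remark.** Theorem 1 also covers the norm-constrained model of Du, He and Su at any local minimizer with positive Lagrange multipliers $\lambda_1,\lambda_2$. A rescaling $(W,H)\mapsto(cW,H/c)$ gives (2) with $\lambda=\sqrt{\lambda_1\lambda_2}$. In Step 2, restrict $\xi$ to be orthogonal to $W^\top u$ and $Hv$, so that the direction is tangent to both constraints. The conclusion then holds with $d-2$ in place of $d$.

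## 3 Symmetry Breaking I: Widths Below the Threshold

From now on $\lambda=1/4$, there are $m+4$ tokens and contexts, and $\ell=\log m\to\infty$. The targets have the form

$$Y=\begin{bmatrix}Y^\circ&0\\0&B\end{bmatrix}.\tag{18}$$

Here $Y^\circ\in\mathbb R^{4\times4}$ is doubly stochastic. The *background* $B\in\mathbb R^{m\times m}$ is column-stochastic with row sums at most $2$. The group $S_4$ permutes the first four tokens and contexts simultaneously.

**Theorem 2 (Sharpness of the Width Threshold).** *Let $Y^\circ=\frac45I_4+\frac1{20}\mathbf 1\mathbf 1^\top$, and let $2\le d=o(\log^2m/\log\log m)$. There are backgrounds $B$ such that, for large $m$, every global minimizer of (1) satisfies*

$$\|U\|^2\ge\frac18,\qquad\delta(UU^\top)\ge\frac1{\sqrt3}-o(1).$$

These targets have $\eta=0$, $\gamma=\|T\|_{\rm op}=4/5$, $K=32$ and $K_0=16$. Theorem 1 therefore gives $\delta(UU^\top)\to0$ for every background whenever $d\log\log m/\log^2m\to\infty$. The two theorems determine the order of the critical width.

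The proof uses a background whose optimal embeddings resemble a Gaussian sample with covariance

$$
\Sigma=\operatorname{diag}(s_0,s_0,s_1,\dots,s_1),\qquad\ell^{-O(1)}\le s_0\le s_1\le\ell^{-0.9},\qquad ds_1=o(\ell).\tag{19}
$$

Such a background assigns a token with embedding $u$ a total predicted count close to

$$\nu(u)=\det(I+\Sigma^2)^{-1/2}\exp\Big(\tfrac12u^\top\Sigma(I+\Sigma^2)^{-1}u\Big).$$

For $w\in\mathbb R^{4\times d}$, $h\in\mathbb R^{d\times4}$ and $z=wh$, define

$$
\mathcal E(w,h)=\sum_{a=1}^4\nu(w_a)+\sum_{j=1}^4\log\Big(me^{h_j^\top\Sigma h_j/2}+\sum_{a=1}^4e^{z_{aj}}\Big)-\langle Y^\circ,z\rangle+\frac{\|w\|^2+\|h\|^2}8 .
$$

**Lemma 1 (Reduction to Four Tokens).** *Assume (19). For large $m$, there is a background $B$ with the following property. Every global minimizer of (1) with targets (18) admits an orthogonal change of coordinates $(W,H)\mapsto(WO^\top,OH)$ after which the first four rows $w$ of $W$ and the first four columns $h$ of $H$ satisfy*

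$$\mathcal E(w,h)\le\min\mathcal E+m^{-1/5}.$$

The proof is in Appendix A. Below, $w^\perp$ denotes the last $d-2$ coordinates of $w$, and $\tilde s_i=s_i/(1+s_i^2)$.

**Proof of Theorem 2.** Step 1 chooses $\Sigma$. Step 2 compares $\mathcal E$ with its value when the four tokens coincide. Step 3 shows that near-minimizers separate the tokens but stay close to a plane.

**Step 1 (Choice of the covariance).** Choose $\omega\to\infty$ with $\omega\le\log\ell$ and $\omega^2d\log\ell=o(\ell^2)$. Set $s_1=\omega\log\ell/\ell$ and $s_0=\alpha\log\ell/\ell$, where $\alpha\in[3,5]$. Then (19) holds, and $\det(I+\Sigma^2)=\ell^{o(1)}$. Define

$$\tau=\frac2{1+2s_0},\qquad\rho^2=\frac{\ell-\log4}{\tau-s_0\tau^2/2},\qquad\nu_*=\nu(\rho e_1).$$

Since $\rho^2\sim\ell/2$, we have $\tilde s_0\nu_*=\ell^{\alpha/4-1+o(1)}$. By the intermediate value theorem, we can choose $\alpha$ so that

$$\tilde s_0\nu_*=\frac\tau2-\frac14 .$$

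It follows that $\Lambda:=\nu_*(\tilde s_1-\tilde s_0)/2\to\infty$.

**Step 2 (Comparison with the collapsed configuration).** Let $\mathcal E_*$ be the value of $\mathcal E$ when every $w_a=\rho e_1$ and every $h_j=\tau\rho e_1$. By the choice of $\rho$, the background and the family then contribute equally inside each logarithm. Apply the inequalities

$$\nu(w_a)\ge\nu_*+\tfrac12\tilde s_0\nu_*(\|w_a\|^2-\rho^2)+\Lambda\|w_a^\perp\|^2,$$

$$\log(x+x')\ge\log2+\tfrac12\log x+\tfrac12\log x',\qquad h_j^\top\Sigma h_j\ge s_0\|h_j\|^2 .$$

They give

$$
\mathcal E(w,h)-\mathcal E_*\ge\frac\tau4\|w\|^2+\frac1{4\tau}\|h\|^2+\Lambda\|w^\perp\|^2+\frac12\sum_j\psi(z_j)-\langle Y^\circ,z\rangle.\tag{20}
$$

The additive constant is correct because, at the collapsed configuration, all three inequalities are equalities and the right side vanishes.

Starting from that configuration, rotate $w_3,w_4,h_3,h_4$ in the first coordinate plane by an angle $\varphi$ with $\tau\rho^2(1-\cos\varphi)=1$. The logits between the two pairs decrease by $1$, and nothing else changes. The objective changes by

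$$4\Big(\log\frac{3+e^{-1}}4+\frac1{10}\Big)<-0.28 .$$

Hence the pair $(w,h)$ in Lemma 1 satisfies $\mathcal E(w,h)-\mathcal E_*\le-1/4$ for large $m$.

**Step 3 (The family is flat and has not collapsed).** We use (20) twice. First, $\psi(z_j)\ge\langle Y^\circ_j,z_j\rangle-\log4$ and $\langle Y^\circ,z\rangle\le\|w\|\|h\|$. The right side of (20) is thus at least $\Lambda\|w^\perp\|^2-2\log4$. Therefore $\|w^\perp\|\to0$.

Second, let $\bar w$ and $\bar h$ be the means of the four vectors. We have $\psi(z_j)\ge\langle\bar w,h_j\rangle$ and $\langle Y^\circ,z\rangle\le4\langle\bar w,\bar h\rangle+\|U\|\|V\|$. The right side of (20) is thus at least

$$
\Big(\tau\|\bar w\|^2+\frac{\|\bar h\|^2}\tau-2\langle\bar w,\bar h\rangle\Big)+\frac{\|V\|^2}{4\tau}-\|U\|\|V\|\ge-\tau\|U\|^2\ge-2\|U\|^2 .
$$

Therefore $\|U\|^2\ge1/8$.

It follows that $G=UU^\top$ is within relative distance $o(1)$ of a Gram matrix of rank at most two. So $(\operatorname{tr}G)^2\le(2+o(1))\|G\|^2$, and

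$$\delta(G)^2=1-\frac{(\operatorname{tr}G)^2}{3\|G\|^2}\ge\frac13-o(1).\qquad∎$$

## 4 Symmetry Breaking II: One-Hot Targets

A family trained in isolation forms a simplex ETF for both soft and one-hot exchangeable targets. Inside a large vocabulary the two cases differ, and Assumption 1 cannot be dropped.

**Theorem 3 (Failure for One-Hot Targets).** *Let $Y^\circ=I_4$ and $2\le d\le(\log m)^{O(1)}$. There are backgrounds $B$ and a constant $c>0$ such that, for large $m$, every global minimizer of (1) satisfies $\|U\|^2\ge c\log m$ and $\delta(UU^\top)\ge1/\sqrt3-o(1)$.*

**Proof of Theorem 3.** Apply Lemma 1 with $s_1=1/(d\ell)$ and $s_0=s_1/2$. Write $\mathcal E=\sum_j\mathcal E_1(w_j,h_j)+\sum_j\log(1+\chi_j)$, where

$$\mathcal E_1(u,v)=\nu(u)+\log\big(1+me^{v^\top\Sigma v/2-\langle u,v\rangle}\big)+\frac{\|u\|^2+\|v\|^2}8,$$

$$\chi_j=\frac{\sum_{a\ne j}e^{z_{aj}}}{me^{h_j^\top\Sigma h_j/2}+e^{z_{jj}}}.$$

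Replacing $(u,v)$ with $(\|u\|e_1,\|v\|e_1)$ lowers $\mathcal E_1$ by at least $s_1\|u^\perp\|^2/5$. In particular, $\mathcal E_1$ has a minimizer of this aligned form. Placing four copies along $\pm e_1,\pm e_2$ shows that $\min\mathcal E\le4\min\mathcal E_1+12/m$.

The pair in Lemma 1 therefore satisfies

$$\|w^\perp\|^2=O(m^{-1/5}/s_1)=o(1),\qquad\chi_j=O(m^{-1/5}),\qquad\mathcal E_1(w_j,h_j)\le\min\mathcal E_1+o(1).$$

The choice $u=v=\sqrt\ell\,e_1$ gives $\min\mathcal E_1\le\ell/4+O(1)$. Hence $\|h_j\|^2=O(\ell)$ and $h_j^\top\Sigma h_j=O(1)$. Also $\mathcal E_1(w_j,h_j)\ge\ell-\frac34z_{jj}$, so $z_{jj}\ge\ell-O(1)$.

The denominator of $\chi_j$ is thus $O(e^{z_{jj}})$. For $a\ne j$, it follows that $\langle w_j-w_a,h_j\rangle\ge\ell/5-O(1)$. This gives $\|U\|^2\ge c\ell$, and we conclude as in the proof of Theorem 2. ∎

## 5 Conclusions

In the layer-peeled model, a soft symmetric family can be analyzed through its own convex program once $d\gg\log^2m/\log\log m$. This holds at every local minimizer, even when the width is far too small to give each family its own subspace. In the worst case, both the order of the width and a softness condition are necessary.

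The results have limits. The threshold is sharp for fixed $K$, and we do not know the optimal dependence on token imbalance or weight decay. Our constants grow exponentially with $K_0$, so they do not give useful numerical bounds for a particular LLM. We do not claim that the rate $\sqrt\varepsilon$ is optimal. It also remains open to treat symmetries that move several token orbits together, such as a shift of the months that also shifts seasonal words.

## Appendix A: Proof of the Reduction to Four Tokens

**Proof of Lemma 1.** Steps 1 and 2 sample embeddings and construct targets for which they are globally optimal. Step 3 shows that adding four tokens barely moves most of them. Step 4 derives the objective $\mathcal E$.

By (19), the numbers $d$, $\ell$ and $1/s_0$ are all $m^{o(1)}$. We call an error *negligible* if it is uniformly bounded by $m^{-1/3+o(1)}$.

**Step 1 (Sampling the embeddings).** Set

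$$a=\tfrac14-s_1,\qquad b=\tfrac14+s_1,\qquad\Theta=(s_1I+\Sigma/2)/b,$$

so that $\|\Theta\|_{\rm op}\le6s_1$. With the Mehler kernels of Lemma 3, put $\kappa=b\mu_\Theta^+-\frac12\mu_\Sigma^+$. Then

$$b\mu_\Theta(\xi,\xi')-\tfrac12\mu_\Sigma(\xi,\xi')=-a+s_1\langle\xi,\xi'\rangle+\kappa(\xi,\xi').\tag{21}$$

Draw independent $\xi_1,\dots,\xi_m\sim N(0,I_d)$. Let $\mathcal B=\{\xi:\|\xi\|^2\le2d+\ell^{3/2}\}$. On $\mathcal B$ we have $s_1\|\xi\|^2=o(\ell)$. With probability tending to one, the following three properties hold.

(i) Every $\xi_x$ lies in $\mathcal B$, and $\xi_x^\top\Sigma^2\xi_x=\operatorname{tr}\Sigma^2+o(1)$ uniformly in $x$.

Indeed, Lemma 3 gives $\mathbb P(\xi\notin\mathcal B)\le2e^{-\ell^{3/2}/3}$. With $t=2\ell$ and a union bound, it also bounds all the deviations by $O(s_1^2(\sqrt{d\ell}+\ell))=o(1)$.

(ii) Sample means are within $m^{-1/3}$ of Gaussian means for each entry of

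$$
\xi,\quad\xi\xi^\top,\quad e^{\langle u,\Sigma^{1/2}\xi\rangle},\quad e^{\langle u,\Sigma^{1/2}\xi\rangle-\xi^\top\Sigma^2\xi/2},\quad\kappa(\xi',\xi),\quad\kappa(\xi',\xi)\,\xi,
$$

uniformly over $\|u\|\le7\sqrt\ell$ and $\xi'\in\mathcal B$.

To see this, note that on $\mathcal B$ these functions and their Lipschitz constants in $(u,\xi')$ are at most $m^{o(1)}$. Their Gaussian $L^2$ norms are also at most $m^{o(1)}$. By Cauchy–Schwarz, truncation to $\mathcal B$ changes their means by $o(1/m)$. For fixed parameters, Hoeffding's inequality bounds the probability of a deviation $m^{-1/3}/2$ by $2\exp(-m^{1/3-o(1)})$. A $1/m$-net of the parameters has $\exp(\ell^{O(1)})$ points, so a union bound applies.

(iii) The matrix $\mathsf K=[\kappa(\xi_x,\xi_y)]_{x,y}$ satisfies $\|\mathsf K/m\|_{\rm op}=O(s_1^2)$.

This follows from Lemma 4 applied to $\mu_\Theta^+$ and $\mu_\Sigma^+$. The required moment bound is $\mathbb E\,\mu^+_\Theta(\xi,\xi)^2\le\mathbb E\,\mu_\Theta(\xi,\xi)^2=e^{O(ds_1)}=m^{o(1)}$, and likewise for $\Sigma$.

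Fix such a sample, with mean $\bar\xi$. Let $\Phi$ have rows $\phi_x=\Sigma^{1/2}(\xi_x-\bar\xi)$. Then

$$\mathbf 1^\top\Phi=0,\qquad\max_x\|\phi_x\|=o(\sqrt\ell),\qquad\Phi^\top\Phi\succeq\tfrac12ms_0I .$$

Put $\zeta_y^0=\sum_xe^{\langle\phi_x,\phi_y\rangle}$ and $P^0_{xy}=e^{\langle\phi_x,\phi_y\rangle}/\zeta_y^0$. By (ii) and Gaussian integration, for $\|u\|\le7\sqrt\ell$ we have, up to negligible errors,

$$\frac1m\sum_xe^{\langle u,\phi_x\rangle}=e^{u^\top\Sigma u/2},\qquad\sum_y\frac{e^{\langle u,\phi_y\rangle}}{\zeta_y^0}=\nu(u).\tag{22}$$

The second identity uses the first with $u=\phi_y$.

By (i) and (22), $\log(mP^0_{xy})=\xi_x^\top\Sigma\xi_y-\frac12\operatorname{tr}\Sigma^2+o(1)$. The same expansion holds for $\log\mu_\Sigma(\xi_x,\xi_y)$, by (i) and $s_1^3(d+\ell^{3/2})=o(1)$. Thus, uniformly in $x$ and $y$,

$$mP^0_{xy}=(1+o(1))\,\mu_\Sigma(\xi_x,\xi_y)\ge m^{-o(1)}.\tag{23}$$

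**Step 2 (Constructing the targets).** Let $\Pi_1$ project onto the column space of $\Phi$, and let $\Pi_2=I-\mathbf 1\mathbf 1^\top/m-\Pi_1$. Define

$$R^0=a\Big(I-\frac{\mathbf 1\mathbf 1^\top}m\Big)+s_1\Pi_1+\frac1m\Pi_2\mathsf K\Pi_2,\qquad B=P^0+R^0 .$$

The matrix $R^0$ is symmetric, with $R^0\mathbf 1=0$ and $R^0\Phi=\lambda\Phi$. By (iii), its eigenvalues on the orthogonal complement of the columns of $\Phi$ lie in $[0,\lambda-s_1/2]$.

By (ii), $m(\Pi_1)_{xy}-\langle\xi_x,\xi_y\rangle$ is negligible. Since $\kappa$ annihilates affine functions, (ii) also shows that the entries of $\mathsf K(I-\Pi_2)$ are negligible. The entries of $I-\Pi_2$ are at most $m^{-1+o(1)}$ in absolute value, so those of $\Pi_2\mathsf K\Pi_2-\mathsf K$ are negligible too. Now (21) gives

$$mR^0_{xy}\ge-\tfrac12\mu_\Sigma(\xi_x,\xi_y)-m^{-1/4}.$$

By (23), $B$ is nonnegative. Its columns sum to one. Its rows sum to $1+o(1)$, because $P^0_{xy}=(1+o(1))P^0_{yx}$. Hence $B$ is a background.

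**Step 3 (Rigidity of the background).** Let $W_b,H_b$ be the background blocks of $W,H$, with vectors $w_x,h_y$. Let $\mathcal F_b$ be the objective (1) for $B$ alone. Using $R^0\Phi=\lambda\Phi$, direct expansion gives

$$
\mathcal F_b(W_b,H_b)-\mathcal F_b(\Phi,\Phi^\top)=\sum_y{\rm KL}\big(P^0_y\,\|\,\sigma(W_bh_y)\big)+Q_{R^0}(W_b,H_b).\tag{24}
$$

Both terms on the right are nonnegative. With $\zeta_y=\sum_xe^{\langle w_x,h_y\rangle}$, we have $\mathcal F=\mathcal F_b+\widehat{\mathcal E}$, where

$$
\widehat{\mathcal E}=\sum_y\log\Big(1+\sum_{i=1}^4\frac{e^{\langle w_i,h_y\rangle}}{\zeta_y}\Big)+\sum_{j=1}^4\log\Big(\sum_xe^{\langle w_x,h_j\rangle}+\sum_{i=1}^4e^{z_{ij}}\Big)-\langle Y^\circ,z\rangle+\frac{\|w\|^2+\|h\|^2}8 .
$$

Here $i,j$ index the family and $x,y$ index the background.

Both $\mathcal E$ and $\widehat{\mathcal E}$ are at least $(\|w\|^2+\|h\|^2)/8$, and $\min\mathcal E\le\mathcal E(0,0)\le4\ell+5$. So (22) applies to the vectors of a minimizer of $\mathcal E$. Use that minimizer, together with $(\Phi,\Phi^\top)$, as a competitor. Every global minimizer of $\mathcal F$ then satisfies

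$$\mathcal F_b(W_b,H_b)-\mathcal F_b(\Phi,\Phi^\top)+\widehat{\mathcal E}\le\min\mathcal E+m^{-1/3+o(1)}\le4\ell+6.\tag{25}$$

In particular, $\|w\|,\|h\|\le7\sqrt\ell$, and both terms in (24) are $O(\ell)$.

The spectral gap of $R^0$ gives

$$
Q_{R^0}(W_b,H_b)\ge\tfrac18\|\Pi_1(W_b-H_b^\top)\|^2+\tfrac{s_1}4\big(\|(I-\Pi_1)W_b\|^2+\|(I-\Pi_1)H_b^\top\|^2\big).
$$

Writing $\Pi_1W_b=\Phi A$ with $A\in\mathbb R^{d\times d}$, we obtain

$$\|W_b-\Phi A\|+\|H_b^\top-\Phi A\|\le m^{o(1)}.\tag{26}$$

Next put $c_y=\log(\zeta_y/\zeta_y^0)$ and $L=W_bH_b-\Phi\Phi^\top-\mathbf 1c^\top$. The relative entropy term in (24) equals

$$\sum_{x,y}P^0_{xy}\big(e^{L_{xy}}-1-L_{xy}\big).$$

The bounds (4), which hold for arbitrary targets, give $|L_{xy}|=O(\ell)$ and $\|W_b\|,\|H_b\|\le m^{1/2+o(1)}$. For $|t|=O(\ell)$ we have $e^t-1-t\ge t^2/O(\ell)$. Hence (23) implies $\|L\|^2\le m^{1+o(1)}$. Using (26) and $\mathbf 1^\top\Phi=0$, we get

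$$\|\Phi(AA^\top-I)\Phi^\top\|^2+m\|c\|^2\le m^{1+o(1)}.$$

Thus $\|AA^\top-I\|\le m^{-1/2+o(1)}$. Change coordinates by the orthogonal polar factor of $A$. Then

$$\|W_b-\Phi\|+\|H_b^\top-\Phi\|+\|c\|\le m^{o(1)}.\tag{27}$$

**Step 4 (The effective objective).** By (27), all but $m^{1/2+o(1)}$ background indices $x$ satisfy

$$\|w_x-\phi_x\|+\|h_x-\phi_x\|+|c_x|\le m^{-1/4}.$$

Discard the other indices from the displayed sums over $x$ and $y$ in $\widehat{\mathcal E}$, keeping each $\zeta_y$ unchanged. This can only lower $\widehat{\mathcal E}$.

In the remaining terms, replace $w_x,h_y,\zeta_y$ with $\phi_x,\phi_y,\zeta_y^0$. Each term changes by a factor $1+O(m^{-1/4+o(1)})$. Every summand in (22), including the factor $1/m$ in the first sum, is at most $m^{-1+o(1)}$. So linearizing the first logarithm and restoring the discarded indices cost at most $m^{-1/2+o(1)}$. By (22),

$$\widehat{\mathcal E}\ge\mathcal E(w,h)-m^{-1/4+o(1)}.$$

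Together with (24) and (25), this proves the lemma. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 2 (Softmax Bounds).** *The softmax map on $\mathbb R^k$ is 1-Lipschitz. If $\|x\|\le A$ and $\mathbf 1^\top v=0$, then $\|\sigma(x+v)-\sigma(x)\|\ge c\min\{\|v\|,1\}$, where $c=e^{-2(A+1)}/k$.*

**Proof.** The Jacobian at $x$ is $\operatorname{diag}(\sigma(x))-\sigma(x)\sigma(x)^\top$, which has norm at most one. For a zero-sum unit vector $u$, the function $t\mapsto\langle\sigma(x+tu),u\rangle$ has derivative $\operatorname{Var}_{\sigma(x+tu)}(u)\ge\min_a\sigma(x+tu)_a$. This is always nonnegative and is at least $c$ on $[0,1]$. Integrate along $u=v/\|v\|$. ∎

**Lemma 3 (Standard Gaussian Facts).** *Let $\xi\sim N(0,I_d)$.*

*(a) (Laurent and Massart, 2000, Lemma 1.) For a nonnegative diagonal matrix $A$ and $t>0$,*

$$\mathbb P\big(|\xi^\top A\xi-\operatorname{tr}A|>2\|A\|\sqrt t+2\|A\|_{\rm op}t\big)\le2e^{-t}.$$

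*(b) (Mehler's formula.) Let $\Theta=\operatorname{diag}(\vartheta_1,\dots,\vartheta_d)$ with $0\le\vartheta_i<1$, and let ${\rm He}_\alpha$ be the orthonormal Hermite polynomials. Then*

$$
\mu_\Theta(u,v):=\prod_{i=1}^d\frac1{\sqrt{1-\vartheta_i^2}}\exp\frac{2\vartheta_iu_iv_i-\vartheta_i^2(u_i^2+v_i^2)}{2(1-\vartheta_i^2)}=\sum_{\alpha}\vartheta^\alpha\,{\rm He}_\alpha(u)\,{\rm He}_\alpha(v).
$$

*Consequently, $\mu_\Theta^+(u,v):=\mu_\Theta(u,v)-1-u^\top\Theta v$ is a positive semidefinite kernel. Its integral operator on Gaussian $L^2$ annihilates affine functions and has norm $\|\Theta\|_{\rm op}^2$.*

**Lemma 4 (Empirical Kernel Matrices; cf. Rosasco et al., 2010).** *Let $\mu(u,v)=\langle\Psi(u),\Psi(v)\rangle$ be a positive semidefinite kernel, and let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$. Suppose that its integral operator under the law of $\xi$ has norm $r$. Then*

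$$\mathbb P\Big(\big\|\tfrac1m[\mu(\xi_x,\xi_y)]_{x,y}\big\|_{\rm op}>r+m^{-1/3}\Big)\le m^{-1/3}\,\mathbb E\,\mu(\xi,\xi)^2 .$$

**Proof.** The matrix has the same operator norm as $\frac1m\sum_x\Psi(\xi_x)\otimes\Psi(\xi_x)$, whose expectation has norm $r$. The expected squared Hilbert–Schmidt distance to that expectation is at most $\mathbb E\,\mu(\xi,\xi)^2/m$. Markov's inequality completes the proof. ∎
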